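\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\pf}{\noindent\textbf{\textit{Proof}:} }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\title{\LARGE \bf
One, Two or Infinitely Many: Controllability of Analytic Mechanical Subsystems on a Common Actuated Base
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies frictionless real-analytic mechanical systems in which several unactuated subsystems are mounted on one fully actuated base and interact only through it. Suppose that each subsystem has a compact configuration space and is controllable when mounted alone. We prove that any finite number of them, identical or not, can be steered simultaneously between any two states outside a closed invariant null set. This set consists exactly of the states in which two subsystems are synchronized. On Lie groups, it follows that discrete optimal trajectories between such states exist for long horizons and small steps. Without compactness we prove a trichotomy for subsystems that satisfy the Lie rank condition and an ellipticity condition: the largest number of identical copies that can satisfy the rank condition together is one, two or infinite. It is two for the ball and beam, and infinite for the pendulum on a cart.
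\end{abstract}

\section{INTRODUCTION}

An optimal transfer between two states of a mechanical system can exist only if some transfer exists. For a machine assembled from several parts, one would like to decide this by examining the parts. Two classical tools are available. The first is linear theory, going back to \cite{gilbert}: a parallel connection of controllable single-input systems is controllable exactly when no two of them share an eigenvalue. The second is recurrence (\cite{lobry,bonnard}): a conservative system with bounded motions is controllable if it satisfies the Lie rank condition. That condition has to be verified for the whole assembly, and the number of brackets required grows with every part that is added.

Recent work on ensembles treats many nonlinear systems driven by one input. Controllability of finite ensembles is generic in several classes of systems (\cite{abs,as20,ak}). It has also been established for mechanical systems on $\R^d$ and $\mathbb{T}^d$ with particular control potentials (\cite{kps}), and there are algebraic criteria for bilinear systems on compact simple Lie groups (\cite{bst}). These results rest on genericity, on the form of the equations, or on a finite-dimensional group. They do not cover an arbitrary given Lagrangian.

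Here we take up the question with which Nair and Banavar close \cite{nb}. They derive necessary conditions for discrete optimal control of interconnected mechanical systems, note that optimal trajectories need not exist, and propose a study of controllability. We consider analytic, frictionless subsystems that interact only through a fully actuated base. Our main result is that, for compact unactuated configuration spaces, \emph{controllability of each part implies controllability of the assembly, except at states where two parts are synchronized}. The exceptional states form a null set, even when all the parts are identical, and no bracket of the assembly needs to be computed. For noncompact subsystems satisfying the rank condition and an ellipticity condition, we show that if three copies satisfy the rank condition somewhere, then any number do.

The reason is that a minimum of the energy forces the Lie algebra of a controllable subsystem to split locally. One factor is finite-dimensional, and the others realize every jet of a Hamiltonian vector field. The behaviour of the system at high energy then excludes the finite-dimensional factor in the compact case. The splitting belongs to Cartan's theory of transitive Lie algebras (\cite{ss,gqs,guillemin}), from which we borrow the use of the characteristic variety. The passage from pairs to arbitrary collections follows the pattern of the lemmas of Goursat and Ribet (\cite{ribet}). We give direct proofs and use no classification theorem.

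Section II collects the facts about Lie algebras of vector fields that we need, and section III describes the systems. Section IV states the results. Sections V and VI apply them to the two benchmarks of \cite{nb}, which fall into different cases of the trichotomy. Section VII concludes, and the appendix contains the proofs.

\section{LIE ALGEBRAS OF HAMILTONIAN VECTOR FIELDS}

Manifolds are connected and without boundary. All objects are real-analytic unless they are called smooth, and inputs are bounded and piecewise continuous. A system
$$\dot\sigma=F_0(\sigma)+\sum_{\alpha=1}^m w_\alpha F_\alpha(\sigma),\qquad w\in\R^m,$$
is \emph{controllable} if any state can be steered to any other. It satisfies the \emph{rank condition} at $\sigma$ if the Lie algebra generated by $F_0,\dots,F_m$ spans the tangent space there. Both properties are unchanged by smooth invertible affine feedback. We use four standard facts; see also \cite{agsa}.

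\textbf{(F1)} A Lie algebra of analytic vector fields has an integral manifold through every point (\cite{nagano}). Hence its rank is constant along trajectories, and a controllable analytic system satisfies the rank condition everywhere (\cite{sj}).

\textbf{(F2)} Suppose that the rank condition holds at $\sigma$. Then there is a finite sequence of constant inputs for which the map from their durations to the state reached from $\sigma$ is a local diffeomorphism at some positive durations (\cite{krener}).

\textbf{(F3)} A smooth system that satisfies the rank condition everywhere, and whose drift has a dense set of Poisson stable points, is controllable (\cite{lobry,bonnard}).

\textbf{(F4)} Let $X$ belong to a Lie algebra $\mathfrak{L}$ of analytic vector fields. Its flow $\phi_t$ carries the space of $k$-jets of $\mathfrak{L}$ at $\sigma$ onto the corresponding space at $\phi_t(\sigma)$. Indeed, for $Y\in\mathfrak{L}$ the $k$-jet of $\phi_t^*Y$ at $\sigma$ is analytic in $t$, and its derivatives at $t=0$ are the jets of the fields $\mathrm{ad}_X^{\,i}Y$.

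On a symplectic manifold $(M,\omega)$ we write $X_f$ for the Hamiltonian vector field of $f$, and $\{f,g\}=X_fg$. Thus $[X_f,X_g]=X_{\{f,g\}}$.

Let $\ff$ be a real Lie algebra. An \emph{$\ff$-germ} $(M,z,\rho)$ consists of a symplectic manifold, a marked point, and a homomorphism $\rho$ from $\ff$ to the Hamiltonian vector fields on $M$. We freely shrink $M$ about $z$. On a product of germs, $\ff$ acts diagonally. Two germs are \emph{conjugate} if a local diffeomorphism, not necessarily symplectic, matches the marked points and the actions. A germ is
\begin{itemize}
\item \emph{transitive} if the vectors $\rho(Y)(z)$ fill $T_zM$;
\item \emph{elliptic} if the Hamiltonian of some $\rho(Y)$ has a nondegenerate minimum at $z$;
\item \emph{rigid} if $\rho(\ff)$ is finite-dimensional, where $M$ may be a point;
\item \emph{universal} if $\dim M>0$ and every finite jet at $z$ of a Hamiltonian vector field is the jet of some $\rho(Y)$.
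\end{itemize}

\section{INTERCONNECTED MECHANICAL SYSTEMS}

The base moves on a matrix Lie group $G_a$ of dimension $m$. Its state is $b=(a,v)\in B=G_a\times\mathfrak{g}_a$, with $\dot a=av$, and it is driven by an unrestricted generalized force $u\in\mathfrak{g}_a^*$. It carries $n$ unactuated subsystems with configurations $x_j\in Q_j$, where $\dim Q_j\ge1$. The Lagrangian is
\begin{equation}\label{lag}
\mathcal{L}=\mathcal{L}_0(a,v)+\sum_{j=1}^n\mathcal{L}_j(a,v,x_j,\dot x_j).
\end{equation}

\textbf{Key Assumption:} Each $\mathcal{L}_j=K_j-V_j$ is analytic, with $K_j$ a quadratic form in the velocities and $V_j$ independent of them. The form $K_0$ is positive definite. For $j\ge1$, the form $K_j$ is positive semidefinite, and is positive definite in $\dot x_j$ when $v=0$.

When we say that subsystem $j$ is controllable, or satisfies the rank condition, we refer to the system with Lagrangian $\mathcal{L}_0+\mathcal{L}_j$. The subsystem is \emph{confined} if $V_j+U_j$ is proper and bounded below on $G_a\times Q_j$ for some smooth function $U_j(a)$. This always holds when $Q_j$ is compact.

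Since the total inertia is positive definite, an invertible affine feedback makes $w=\dot v$ the input (\cite{spong}). Let $H_j$ be the Legendre transform of $\mathcal{L}_j$ in $\dot x_j$, and put $z_j=(x_j,p_j)\in M_j=T^*Q_j$. The equations of motion become
\begin{equation}\label{sys}
\dot a=av,\qquad \dot v=w,\qquad \dot z_j=X_{H_j(b,\cdot)}(z_j).
\end{equation}
We write $F_0$ for the drift of (\ref{sys}), and $F_\alpha=\partial/\partial v_\alpha$.

Let $\mathfrak{F}$ be the free Lie algebra on the symbols $F_0,\dots,F_m$. By induction on the length of a bracket, each $Y\in\mathfrak{F}$ acts as a vector field
$$\bar Y(b)+\sum_j X_{f_j(b,\cdot)}(z_j).$$
Here $\bar Y$ is independent of the subsystems, while $f_j$ is determined by subsystem $j$ and is polynomial in $p_j$. The subalgebra
$$\ff_b=\{Y\in\mathfrak{F}:\bar Y(b)=0\}$$
acts on $M_j$ by $\rho_j(Y)=X_{f_j(b,\cdot)}$. Thus each subsystem defines an $\ff_b$-germ at each of its states.

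The fields $\bar F_\alpha$ and $[\bar F_\alpha,\bar F_0]$, for $1\le\alpha\le m$, span $TB$. Hence \emph{the rank condition holds at a state exactly when the product of these germs is transitive}. If $v=0$, then $F_0\in\ff_b$, and its Hamiltonian on $M_j$ is the energy of the subsystem with the base locked.

Subsystems $i\neq j$ are \emph{synchronized} at a state if there are maps $\pi_i(b,z_i)$ and $\pi_j(b,z_j)$ into some $\R^d$, $d\ge1$, defined near that state, with the following properties:
\begin{itemize}
\item they are submersions in $z_i$ and $z_j$ respectively;
\item they take the same value at the given state;
\item along all motions, $y=\pi_i$ and $y=\pi_j$ satisfy one and the same equation $\dot y=\Phi(b,y,w)$.
\end{itemize}
In other words, the two subsystems have a common reduced model and are in the same state of that model. All the fields $F_0,\dots,F_m$ are then tangent to the submanifold $\{\pi_i=\pi_j\}$, so the rank condition fails. We denote by $\Sigma$ the set of states at which some two subsystems are synchronized.

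\section{CONTROLLABILITY AND THE DISCRETE OPTIMAL CONTROL PROBLEM}

The results of this section are proved in the appendix.

\subsection*{Controllability of the Interconnection}

\begin{thm}\label{main}
Suppose that every $Q_j$ is compact and that every subsystem is controllable.

(a) The rank condition for (\ref{lag}) fails exactly on $\Sigma$. This set is closed, has measure zero and has connected complement. No trajectory enters or leaves it.

(b) For any $\sigma^0,\sigma^f\notin\Sigma$ there is $T_0>0$ such that $\sigma^0$ can be steered to $\sigma^f$ in time exactly $T$, for every $T\ge T_0$.

(c) The interconnection is controllable if and only if the interconnection of every two of its subsystems is controllable.
\end{thm}

Controllability of each subsystem is necessary for that of the interconnection. For compact $Q_j$ it is equivalent to the rank condition for that subsystem alone, by (F1) and the recurrence argument in the proof.

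To describe the noncompact case, define the \emph{capacity} of a subsystem as the supremum of those $n$ for which $n$ identical copies, on one base, satisfy the rank condition at some state. By (F1), if $n$ exceeds the capacity, then every reachable set of $n$ copies has measure zero.

\begin{thm}\label{tri}
Let a subsystem satisfy the rank condition everywhere, and let its germ be elliptic at some state. The second assumption follows from the first if the subsystem is confined. Then its capacity is $1$, $2$ or $\infty$, and it is $\infty$ if its configuration space $Q_j$ is compact.

The conclusions of Theorem \ref{main} hold for every finite collection of confined, controllable subsystems of infinite capacity.
\end{thm}

Sections V and VI show that all three values occur. Both theorems rest on the following splitting.

\begin{thm}\label{split}
Every transitive elliptic germ is a symplectic product $R\times P_1\times\dots\times P_r$, with $r\ge0$, in which $R$ is rigid and each $P_\nu$ is universal.
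\end{thm}

Being Hamiltonian is not enough for a trichotomy. On $T^*\R^d$, take the cotangent lifts of the projective vector fields, together with the Hamiltonian fields of all polynomials in $x$. This Lie algebra is transitive at generic $(d+2)$-tuples of points and at no $(d+3)$-tuple.

When the subsystems are controllable through inertia alone, friction and direct coupling between them can be allowed.

\begin{cor}\label{fric}
Suppose that every $Q_j$ is compact, and that every subsystem is controllable when the potentials are deleted. Then there is a closed null set $S$ of configurations with the following property. In the presence of any smooth additional force that is affine in the velocities, any two states with configurations outside $S$ can be joined in any prescribed time $T>0$.
\end{cor}

\subsection*{Existence of Discrete Optimal Trajectories}

Now let the $Q_j$ be matrix Lie groups. Put $G_u=\prod_jQ_j$ and $G=G_a\times G_u$, and identify states with points $(g,\mu)\in G\times\mathfrak{g}^*$ by the Legendre transform of $\mathcal{L}$. Fix a compact neighbourhood $\mathcal{U}$ of the identity inside the domain of $\log$. For a step $h$, set
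$$\mathcal{L}_d(g,f)=h\,\mathcal{L}(g,h^{-1}\log f),\qquad f\in\mathcal{U}.$$
This is the discrete Lagrangian used in both examples of \cite{nb}. Let $\partial_g\mathcal{L}_{dk}$ and $\partial_f\mathcal{L}_{dk}$ be its left-trivialised partial derivatives at $(g_k,f_k)$. The discrete Hamilton's equations of \cite{nb} read
\begin{subequations}\label{dh}
\begin{align}
\mu_k&=-\partial_g\mathcal{L}_{dk}+\mathrm{Ad}^*_{f_k^{-1}}\partial_f\mathcal{L}_{dk}-\tfrac h2u_k,\label{dha}\\
g_{k+1}&=g_kf_k,\\
\mu_{k+1}&=\mathrm{Ad}^*_{f_k}\big(\mu_k+\partial_g\mathcal{L}_{dk}+\tfrac h2u_k\big)+\tfrac h2u_{k+1},\label{dhc}
\end{align}
\end{subequations}
where $u_k\in\mathfrak{g}_a^*\subset\mathfrak{g}^*$. The optimal control problem is
\begin{align}\label{ocp}
&\min\ \sum_{k=0}^{N-1}\tfrac12|u_k|^2\quad\text{subject to (\ref{dh}) and } f_k\in\mathcal{U},\nonumber\\
&(g_0,\mu_0)=\sigma^0,\qquad (g_N,\mu_N)=\sigma^f.
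\end{align}

\begin{cor}\label{disc}
Under the assumptions of Theorem \ref{main}, let $\sigma^0,\sigma^f\notin\Sigma$. For every sufficiently large $T$ there is $N_0$ such that (\ref{ocp}), with $h=T/N$, has a minimizer for every $N\ge N_0$.
\end{cor}

\section{EXAMPLE: Ball and Beam System}

Let identical balls of mass $m_b$ slide, without colliding, in parallel grooves of one actuated beam. The beam has angle $\theta$ and angular velocity $v$. We allow a spring of stiffness $\kappa\ge0$ between each ball and the pivot; the case $\kappa=0$ is that of \cite{nb}. Each ball has the Hamiltonian
$$H=\frac{p^2}{2m_b}+\frac12(\kappa-m_bv^2)x^2+m_bgx\sin\theta.$$
At $b=(0,0)$, the elements $F_0$, $[F_1,[F_1,F_0]]$ and $[[F_1,F_0],F_0]$ of $\ff_b$ have the Hamiltonians
$$\frac{p^2}{2m_b}+\frac{\kappa x^2}{2},\qquad -m_bx^2,\qquad m_bgx.$$
These generate all polynomials of degree at most two. No others occur, since $H$ has degree two. Thus $\ff_b$ acts as the Lie algebra of the area-preserving affine group of the plane, and the germ is transitive, elliptic and rigid.

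The equations of the balls are linear, so every state can be carried to a state over this $b$. Therefore one ball satisfies the rank condition everywhere, and two balls satisfy it whenever their states differ. Three balls never do, since
$$(x_2-x_1)(p_3-p_1)-(x_3-x_1)(p_2-p_1)$$
is conserved for every input. \emph{The capacity is two.} Each step of (\ref{dh}) also moves all the balls by the same area-preserving affine map. Hence (\ref{ocp}) for three balls is infeasible for almost all boundary conditions, whatever $h$ and $N$ are.

If $\kappa>0$, the energy is proper, and (F3) shows that two balls can be steered between any states with $z_1\ne z_2$. If $\kappa=0$, the difference $\delta=x_1-x_2$ satisfies $\ddot\delta=v^2\delta$, so $\delta\dot\delta$ never decreases. The rank condition therefore need not give controllability in the absence of confinement.

Capacity one is attained by a mass attached to a cart by a linear spring, $\ddot x=-x-w$. One copy passes the Kalman test, while two copies conserve $\delta^2+\dot\delta^2$.

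\section{EXAMPLE: Inverted Pendulum on a Cart}

Let pendulums of masses $m_j$ and lengths $l_j$ be hinged to a cart with velocity $v$. Measuring $\theta_j$ from the upward vertical, we have
\begin{align}
H_j&=\frac{(p_j+m_jl_jv\cos\theta_j)^2}{2m_jl_j^2}-\frac{m_jv^2}{2}+m_jgl_j\cos\theta_j,\nonumber\\
l_j\ddot\theta_j&=g\sin\theta_j+w\cos\theta_j.\label{pend}
\end{align}

Consider one pendulum. At $v=0$, the element $[F_1,[F_1,F_0]]$ and its bracket with $F_0$ have Hamiltonians proportional to $\sin^2\theta$ and $p\sin2\theta$. Their differentials are independent if $\sin2\theta\ne0$. The flow of $F_1$ changes only $v$, so the rank condition holds at every state with $\sin2\theta\ne0$. Starting from a state where it failed, $\theta$ would therefore remain constant under every input, which (\ref{pend}) forbids. Thus one pendulum is controllable, and \emph{the capacity is infinite}.

It remains to find $\Sigma$. Suppose that pendulums $i$ and $j$ are synchronized. Steer pendulum $i$ to its hanging equilibrium, with the cart at rest. The pair still fails the rank condition. Both germs are two-dimensional and, by the proof of Theorem \ref{tri}, universal. They are therefore conjugate by Proposition \ref{indep} of the appendix. So $F_0$ has an equilibrium with eigenvalues $\pm\mathrm{i}\sqrt{g/l_i}$ for pendulum $j$ as well. This pendulum must also hang at rest, and $l_j=l_i$. Solving (\ref{pend}) backwards gives
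$$\Sigma=\bigcup_{i<j,\ l_i=l_j}\{\theta_i=\theta_j,\ \dot\theta_i=\dot\theta_j\}.$$
Theorem \ref{main} and Corollary \ref{disc} apply to all boundary conditions outside this set. For the single pendulum of \cite{nb}, the set is empty.

\subsection*{A Hidden Synchrony}

Synchrony is not always equality of positions and velocities. On a rotating base with angle $a$, consider two rotors with equal inertia and opposite potentials,
$$H_\pm=\tfrac12\big(2+\cos(x-a)\big)p^2\pm\tfrac12\sin(x-a).$$
Here $[F_1,F_0]=\partial_a$. At $v=0$ the available Hamiltonians include $H_\pm$, $\partial_aH_\pm$ and $\partial_a^2H_\pm$. They therefore include $p^2$, and the real and imaginary parts of $f=(p^2\mp\mathrm{i})e^{\mathrm{i}x}$ and of $pf$. Since $f$ never vanishes, each rotor satisfies the rank condition and is controllable.

With $\gamma(p)=\operatorname{arccot}(p^2)$, we have
$$H_\pm=p^2+\tfrac12\sqrt{1+p^4}\,\cos\big(x\mp\gamma(p)-a\big).$$
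The symplectic maps $\pi_\pm=(x\mp\gamma(p),p)$ carry the two rotors to the same model. So they are synchronized whenever $p_-=p_+$ and $x_-=x_+-2\gamma(p_+)$. This is why synchrony is defined by maps of phase space.

\section{Conclusion}

For analytic, frictionless subsystems with compact configuration spaces on a common actuated base, controllability passes from the parts to the whole, up to pairwise synchrony. On Lie groups this gives the existence of discrete optimal trajectories between unsynchronized states, for long horizons and small steps. The proofs do not estimate $T_0$ or $N_0$, and it would be useful to know how these grow with the number of subsystems. We also do not know whether infinite capacity persists for compact subsystems that satisfy the rank condition only on an open dense set.

\section{APPENDIX}

\subsection*{Splitting a germ: proof of Theorem \ref{split}}

If the germ is rigid, there is nothing to prove. Otherwise we split off one universal factor, leaving a transitive elliptic germ of lower dimension. The theorem then follows by induction.

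\emph{Step 1: the characteristic variety.} Take Darboux coordinates centred at $z$, and put $E=T_zM$. Let $\mathfrak{L}$ consist of all Hamiltonians of fields in $\rho(\ff)$, including the constants. Let $\pp_k\subset S^kE^*$ consist of the Taylor terms of degree $k$ of those elements of $\mathfrak{L}$ that vanish to order at least $k$. Then
$$\{\pp_k,\pp_l\}\subset\pp_{k+l-2}.$$
Transitivity gives $\pp_1=E^*$, so $\pp=\bigoplus_k\pp_k$ is closed under differentiation. Ellipticity gives a positive definite $\beta\in\pp_2$. The space $\pp$ is infinite-dimensional, because $\mathfrak{L}$ is infinite-dimensional and consists of analytic functions.

Consider the constant-coefficient complex differential operators $D$ with $(Df)(0)=0$ for all $f\in\pp$. They form a homogeneous ideal of infinite codimension in $S(E\otimes\C)$. If $D$ is homogeneous of degree $k$ and $\ell$ is linear, then $D\ell^k=k!\,D(\ell)$. The zero set of the ideal is therefore
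$$\mathcal{C}=\{\ell\in E^*\otimes\C:\ \ell^k\in\pp_k\otimes\C\ \text{ for all }k\}.$$
By the Nullstellensatz, $\mathcal{C}\neq\{0\}$. It is stable under complex conjugation. Fix an irreducible component $\mathcal{C}_1\ne\{0\}$, which is a closed cone.

For $c\in\pp_2\otimes\C$ and $t\in\C$, the map $\exp(t\{c,\cdot\})$ is an automorphism of the polynomial ring that preserves each $\pp_k\otimes\C$. This connected group of maps preserves $\mathcal{C}$, and hence $\mathcal{C}_1$. Taking $c=\ell^2/2$ with $\ell\in\mathcal{C}$, we see that $\mathcal{C}_1$ is stable under $\ell'\mapsto\ell'+t\{\ell,\ell'\}\ell$. Consequently
\begin{equation}\label{trans}
\ell\in\mathcal{C},\ \ell'\in\mathcal{C}_1,\ \{\ell,\ell'\}\ne0\ \Longrightarrow\ \C\ell+\C\ell'\subset\mathcal{C}_1.
\end{equation}
Transvections are used here as in the Kazhdan--Margulis argument in \cite[\S5]{deligne}.

\emph{Step 2: the component is a real symplectic subspace.} Let $A=\{\beta,\cdot\}$ act on $E^*\otimes\C$. Its flow preserves a definite form, so $A$ is diagonalizable with imaginary eigenvalues. Also, for $\ell\ne0$,
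\begin{equation}\label{pos}
\{\bar\ell,A\ell\}=-\operatorname{Hess}\beta\,(X_\ell,\overline{X_\ell})<0.
\end{equation}
For $0\ne\ell\in\mathcal{C}_1$, the line through $e^{\mathrm{i}tA}\ell$ converges to an eigenline of $A$ as $t\to+\infty$. So $\mathcal{C}_1$ contains an eigenvector $\ell_0$. By (\ref{pos}) we have $\{\bar\ell_0,\ell_0\}\ne0$, and by (\ref{trans}) we have $\bar\ell_0\in\mathcal{C}_1$.

Pairs with nonzero bracket are therefore dense in the irreducible variety $\mathcal{C}_1\times\mathcal{C}_1$. By (\ref{trans}) and closedness, $\mathcal{C}_1$ is a linear subspace. The elements $\ell$ of its complex conjugate with $\{\ell,\ell_0\}\ne0$ are dense in that conjugate, and they lie in $\mathcal{C}_1$ by (\ref{trans}). Hence $\mathcal{C}_1=W\otimes\C$ for a nonzero real subspace $W\subset E^*$.

We have $\{\pp_2,W\}\subset W$. In particular $AW\subset W$, so the bracket is nondegenerate on $W$ by (\ref{pos}). Since $k$-th powers span $S^kW$,
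\begin{equation}\label{full}
S^kW\subset\pp_k\quad\text{for all }k.
\end{equation}

\emph{Step 3: integration.} Put $E_1=\{X_\ell:\ell\in W\}$, and let $E_2$ be its symplectic complement. Then $W$ is the annihilator of $E_2$. The linearizations at $z$ of the fields of $\rho(\ff)$ that vanish there are the fields $X_c$ with $c\in\pp_2$. They preserve $E_1$ and $E_2$. Hence $\beta=\beta_1+\beta_2$, where $\beta_i$ is a positive definite form on $E_i$. By (\ref{full}), $\beta_1\in\pp_2$, and so $\beta_2\in\pp_2$.

Lift the action to the Grassmann bundle of $TM$. A field that vanishes at $z$ has a lift that vanishes at $E_i$. So the span of the lifted fields at $E_i$ projects isomorphically onto $E$. By (F1), the integral manifold through $E_i$ is locally the graph of an invariant analytic distribution $\mathcal{D}_i$. By transitivity, $\mathcal{D}_1$ and $\mathcal{D}_2$ are symplectic complements near $z$.

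The Frobenius tensor $\Lambda^2\mathcal{D}_1\to TM/\mathcal{D}_1$ is invariant under the action. At $z$, the linear field $X_{\beta_2}$ acts as zero on its source and invertibly on its target. So the tensor vanishes at $z$, and by transitivity near $z$. The same argument with $\beta_1$ applies to $\mathcal{D}_2$.

Thus $M$ is locally a product $P\times M'$ of leaves. The form $\omega$ is closed and has no mixed terms, so it is the sum of symplectic forms on the two factors. Each $\rho(Y)$ preserves both foliations, so it is the sum of a Hamiltonian field on $P$ and one on $M'$. Their Hamiltonians are obtained by restriction to the leaves through $z$. Both factors are therefore transitive and elliptic.

By (\ref{full}), every homogeneous polynomial on $E_1$ is the leading term of one of the Hamiltonians on $P$. Matching Taylor coefficients one degree at a time shows that $P$ is universal.\epf

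\subsection*{Products of germs}

We use the following remark twice. \emph{In a transitive germ, an ideal whose fields all vanish at the marked point acts as zero.} Indeed, a field vanishing to order exactly $k\ge1$ has a bracket with some $\rho(Y)$ that vanishes to order exactly $k-1$.

\begin{prop}\label{indep}
Let $R$ be a rigid $\ff$-germ, and let $P_1,\dots,P_r$ be pairwise non-conjugate universal $\ff$-germs. Then every tangent vector of $P_1\times\dots\times P_r$ at the marked point is the value of an element of $[\ff,\ff]$ that acts as zero on $R$.
\end{prop}

\pf Write $\rho_\nu$ for the action on $P_\nu$. For $k\ge1$, let $\ff_\nu^k$ be the subalgebra of elements whose fields on $P_\nu$ vanish to order at least $k$ at the marked point. We first show that
\begin{equation}\label{max}
\ff_\nu^k\subset\mathfrak{s}\subsetneq\ff,\ \ \mathfrak{s}\text{ a subalgebra}\ \Longrightarrow\ \mathfrak{s}\subset\ff_\nu^1.
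\end{equation}
Suppose that $Y\in\mathfrak{s}\setminus\ff_\nu^1$. Choose centred coordinates in which $\rho_\nu(Y)=\partial/\partial y_1$. Let $Y'\in\ff$ be arbitrary, with $\rho_\nu(Y')=X_f$. Integrating $f$ in $y_1$ from $y_1=0$, $k+1$ times, gives a function $g$ that vanishes to order at least $k+1$ and satisfies $\partial_{y_1}^{k+1}g=f$.

By universality, there is $Z\in\ff$ such that $\rho_\nu(Z)-X_g$ vanishes to order at least $2k+1$. Both $Z$ and $Y'-\mathrm{ad}_Y^{k+1}Z$ then lie in $\ff_\nu^k$. So $Y'\in\mathfrak{s}$, and $\mathfrak{s}=\ff$. This contradiction proves (\ref{max}).

Next, for $\mu\ne\nu$ and every $k$,
\begin{equation}\label{sep}
\ff_\nu^k\not\subset\ff_\mu^1.
\end{equation}
Otherwise (\ref{max}) gives $\ff_\mu^1\subset\ff_\nu^1$, and a second application gives $\ff_\mu^1=\ff_\nu^1$. The values of $\ff$ at the marked point of $P_\mu\times P_\nu$ then form the graph of a linear isomorphism. By (F1), the integral manifold through that point is the graph of a conjugacy, contrary to assumption.

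The kernel of the action on $R$ is an ideal of finite codimension. Since $P_1$ is not rigid, the remark above gives an element $Y_1\notin\ff_1^1$ in this kernel. For $\nu\ge2$, use (\ref{sep}) to choose $Y_\nu\in\ff_\nu^{r+1}\setminus\ff_1^1$. For $Z\in\ff$, consider
$$[Y_1,[Y_2,\dots[Y_r,Z]\dots]].$$
This element acts as zero on $R$. Each bracket lowers the order of vanishing by at most one, so it vanishes at the marked points of $P_2,\dots,P_r$.

On $P_1$, each $\mathrm{ad}\,\rho_1(Y_\nu)$ is surjective on germs of Hamiltonian fields, by integration as above. The value of the iterated bracket at the marked point depends only on the $r$-jet of $\rho_1(Z)$. By universality, this value can be prescribed arbitrarily. Repeat the construction for each factor and add the results.\epf

The next proposition concerns Lie algebras of the kind studied in \cite{neeb}, but it needs only elementary structure theory.

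\begin{prop}\label{rigid}
Let $R$ be a rigid, transitive, elliptic germ of positive dimension. Then $\ff$ annihilates a nonconstant analytic function on $R\times R\times R$.
\end{prop}

\pf Take $R$ to be a small ball, and put $\mathfrak{k}=\rho(\ff)$.

Suppose first that $\mathfrak{k}$ is semisimple, with Killing form $\langle\cdot,\cdot\rangle$. By Whitehead's lemma there is an equivariant momentum map $J:R\to\mathfrak{k}^*\cong\mathfrak{k}$. The function $\langle J(y_1),J(y_2)\rangle$ is invariant. The differences $J(y)-J(y')$ span a nonzero subspace, which is an ideal by equivariance. If the function were constant, the Killing form would vanish on this ideal, which is impossible.

Otherwise $\mathfrak{k}$ has a nonzero abelian ideal $\mathfrak{a}$. For $X,X'\in\mathfrak{a}$, the function $\Omega(X,X')=\omega(X,X')$ is constant, because $[X,X']=0$. Differentiating it along $\mathfrak{k}$ shows that the form $\Omega$ is $\mathfrak{k}$-invariant. Let $Y\in\mathfrak{k}$ have a Hamiltonian with a minimum at $z$ and positive definite quadratic part $\beta$. Then
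$$\Omega(X,[Y,X])=\pm\operatorname{Hess}\beta\,(X(z),X(z)).$$
So the radical of $\Omega$ is an ideal of fields vanishing at $z$, and is therefore zero.

Let $J_X$ be the Hamiltonian of $X\in\mathfrak{a}$ that vanishes at $z$. The resulting map $J:R\to\mathfrak{a}^*$ is a submersion, since $\Omega$ is nondegenerate. For $Z\in\mathfrak{k}$, the function $ZJ_X-J_{[Z,X]}$ is constant. Hence differences of values of $J$ transform by the dual action on $\mathfrak{a}^*$, which preserves the dual form $\Omega^*$. The function
$$\Omega^*\big(J(y_2)-J(y_1),\,J(y_3)-J(y_1)\big)$$
is invariant and nonconstant.\epf

\subsection*{Locating the failures of the rank condition}

\begin{prop}\label{local}
Suppose that at $\sigma=(b,z_1,\dots,z_n)$ the germ of each subsystem is transitive and is a product of universal germs. Then the rank condition fails at $\sigma$ if and only if $\sigma\in\Sigma$. Near $\sigma$, the states over $b$ at which it fails form a finite union of submanifolds of codimension at least two in $M_1\times\dots\times M_n$.
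\end{prop}

\pf Write a neighbourhood of $(z_1,\dots,z_n)$ as the product $P_1\times\dots\times P_r$ of all the factors. By (F4) and transitivity, we may assume that each $P_\nu$ is universal at all its points. By Proposition \ref{indep}, the rank condition fails at $(y_1,\dots,y_r)$ exactly when two of the germs $(P_\mu,y_\mu)$ and $(P_\nu,y_\nu)$ are conjugate.

Let $C\subset P_\mu\times P_\nu$ be the set of conjugate pairs. It is closed, since it is the set where this product is not transitive. If it misses the marked point, we shrink the neighbourhood so that $C$ is empty. Otherwise $C$ contains the graph of a conjugacy $\psi$, and we claim that the two sets agree near the marked point.

If $(y,y')\in C$, then the same elements of $\ff_b$ vanish at $y'$ and at $\psi(y)$. Choose $Y\in\ff_b$ whose field on $P_\nu$ has a nondegenerate zero at the marked point, and choose $Y_1,\dots,Y_d\in\ff_b$ whose fields form a frame there. For small $c$, the field of $Y+\sum c_kY_k$ has exactly one zero in a fixed neighbourhood. Every nearby point is such a zero. Hence $y'=\psi(y)$, which proves the claim. The graph has codimension $\dim P_\nu\ge2$, so the second assertion follows.

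We saw in section III that synchrony makes the rank condition fail. Conversely, suppose that it fails at $\sigma$. The conjugate factors $P_\mu$ and $P_\nu$ belong to different subsystems $i$ and $j$, because each subsystem is transitive. It remains to extend the conjugacy to nearby base states.

Choose $Z_1,\dots,Z_{2m}\in\mathfrak{F}$ whose base fields form a frame at $b$. Let $\phi_s$ be the composition of their flows for times $s_1,\dots,s_{2m}$. For each subsystem, $(s,z)\mapsto\phi_s(b,z)$ is a local chart, and $s$ is a coordinate system on $B$. If $\bar Y=\sum\bar Y^k(s)\partial_{s_k}$, then the $z$-component of $Y\in\mathfrak{F}$ in this chart is
$$\Big(\phi_s^*Y-\sum_k\bar Y^k(s)\,(d\phi_s)^{-1}\partial_{s_k}\phi_s\Big)(b,z).$$
By the Lie series, its Taylor coefficients in $s$ are given by elements of $\mathfrak{F}$ that do not depend on the subsystem. They belong to $\ff_b$, since the base component vanishes for all $s$. Thus, for every subsystem,
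$$Y=\bar Y(s)+\sum_\gamma s^\gamma\rho(Y_\gamma)(z),\qquad Y_\gamma\in\ff_b,$$
with the same elements $Y_\gamma$.

Apply this to $F_0,\dots,F_m$. In these charts, set $\pi_i=\psi(y_\mu)$ and $\pi_j=y_\nu$. Since $\psi$ intertwines the actions of $\ff_b$, these two maps satisfy the same differential equation. So $\sigma\in\Sigma$.\epf

\subsection*{Excluding rigid factors on compact configuration spaces}

Let $Q$ be compact, and let $H=K+V$ on $T^*Q$, where $K$ is a positive definite quadratic form in $p$ and $V=V(x)$. Consider the ring of complex-valued real-analytic functions on $T^*Q$ that are polynomial in $p$. Let $\mathcal{K}$ be its field of fractions.

\begin{prop}\label{slow}
Every finite-dimensional $X_H$-invariant subspace of $\mathcal{K}$ is annihilated by $X_H$.
\end{prop}

\pf Let $X$ be $X_H$ or $X_K$. We first show that no $\tau=f/g\in\mathcal{K}$ satisfies $X\tau=1$. The flow of $X$ preserves volume and the compact sublevel sets of its Hamiltonian. So it has a recurrent point at which $g\ne0$. Along the orbit of this point we would have $f=(\tau_0+t)g$ for small $t$, and hence for all $t$ by analyticity. This contradicts recurrence.

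Now let $X_Hf=\lambda f$, with $0\ne f\in\mathcal{K}$. Expand at $\zeta=\infty$:
$$f(x,\zeta p)=\zeta^df_d+\zeta^{d-1}f_{d-1}+\cdots,$$
where $f_k\in\mathcal{K}$ is homogeneous of degree $k$ in $p$ and $f_d\ne0$. The derivation $X_K$ raises the degree by one, and $X_V$ lowers it by one. Therefore
$$X_Kf_d=0,\qquad X_Kf_{d-1}=\lambda f_d.$$
If $\lambda\ne0$, then $\tau=f_{d-1}/(\lambda f_d)$ satisfies $X_K\tau=1$, which is impossible.

So $X_H$ is nilpotent on the subspace. If it were not zero there, some $f$ would satisfy $X_Hf\ne0$ and $X_H^2f=0$. Then $\tau=f/X_Hf$ would satisfy $X_H\tau=1$, which is again impossible.\epf

\begin{prop}\label{compact}
Consider a subsystem with compact configuration space $Q$. Let $b=(a,0)$ and $z=(x_0,0)$, where $x_0$ minimizes $V(a,\cdot)$. If the germ at $(b,z)$ is transitive and elliptic, then it is a product of universal germs.
\end{prop}

\pf By Theorem \ref{split}, the germ is $R\times P$, where $P$ is a product of universal germs. These are pairwise non-conjugate, by transitivity. Let $\mathfrak{L}$ be the space of Hamiltonians of $\rho(\ff_b)$. Its elements are polynomial in $p$, and it contains the locked energy $H=K+V$.

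Near $z$, each $f\in\mathfrak{L}$ is a sum $f^R+f^P$ of functions on the two factors. Let $\mathcal{E}$ be the complex span of the brackets $\{f^R,g^R\}$, for $f,g\in\mathfrak{L}$. It is finite-dimensional because $R$ is rigid. It is invariant under $X_H$, because
$$X_H\{f^R,g^R\}=\{H^R,\{f,g\}^R\}.$$

By Proposition \ref{indep}, there are functions $c_\alpha\in\mathfrak{L}$ that depend only on the $P$ variables and form coordinates on $P$. Let $(C^{\alpha\gamma})$ be the inverse of the matrix $(\{c_\alpha,c_\gamma\})$. The chain rule gives Dirac's formula
$$\{f^R,g^R\}=\{f,g\}-\sum_{\alpha,\gamma}\{f,c_\alpha\}\,C^{\alpha\gamma}\,\{c_\gamma,g\}.$$
Thus the elements of $\mathcal{E}$, defined at first only near $z$, extend uniquely to elements of $\mathcal{K}$. By Proposition \ref{slow}, $X_H\mathcal{E}=0$.

Take $f\in\mathfrak{L}$ with a nondegenerate minimum at $z$. As $g$ varies, the differentials of $\{f^R,g^R\}$ span the cotangent space of $R$ at the marked point, and hence at nearby points. It follows that $X_{H^R}=0$ near $z$. So $H$ does not depend on the $R$ variables, and $T_zR$ lies in the kernel of the Hessian of $H$ at its critical point $z$.

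This Hessian is block diagonal in $(x,p)$, and its $p$ block is positive definite. Its kernel is therefore tangent to the zero section, and so is isotropic. But $T_zR$ is symplectic. Hence $R$ is a point.\epf

\subsection*{Proofs of Theorems \ref{main} and \ref{tri}}

\emph{Step 1: ellipticity.} Consider a subsystem that satisfies the rank condition everywhere. If it is confined, then its locked energy $H$ at $b=(a,0)$ is proper and bounded below. Choose finitely many Hamiltonians $f_k$ of $\rho(\ff_b)$ whose differentials span at every point of the compact set $\{H\le\min H+1\}$. By Sard's theorem, for almost every $c$ the critical points of $H+\sum c_kf_k$ in the interior of this set are nondegenerate. For small $c$, the minimum over the set is attained in its interior. So the germ is elliptic at some state.

Now suppose only that the germ is elliptic at some state. Any two states are joined by a composition of forward and backward flows of $F_0,\dots,F_m$. These flows map fibres over $B$ to fibres, symplectically. By (F4) with $k=1$, the germ is elliptic at every state. Thus Theorem \ref{split} applies at every state.

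\emph{Step 2: the trichotomy.} Suppose that at some state the rigid factor has positive dimension. By Proposition \ref{rigid}, three copies fail the rank condition on a nonempty open subset of a fibre of $B\times M^3\to B$. The flows $\phi_s$ used in Proposition \ref{local} spread this set to an open subset of $B\times M^3$. By analyticity, the rank condition for three copies fails everywhere. So the capacity is $1$ or $2$.

Suppose instead that at some state $(b,z)$ the germ is a product of universal germs. Proposition \ref{local}, applied at $(b,z,\dots,z)$, shows that the capacity is infinite.

These two cases exclude each other. Hence a subsystem of infinite capacity has a germ that is a product of universal germs at \emph{every} state. For compact $Q$, Proposition \ref{compact} places us in the second case. This proves the first part of Theorem \ref{tri}. It remains to prove (a)--(c) for confined, controllable subsystems of infinite capacity, which includes Theorem \ref{main}.

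\emph{Step 3: assertion (a).} By Proposition \ref{local}, $\Sigma$ is the set where the rank condition fails. So it is closed, and by (F1) no trajectory enters or leaves it. In each fibre over $B$, it is locally a finite union of submanifolds of codimension at least two. Its complement in the fibre is therefore connected and of full measure. By Fubini's theorem, $\Sigma$ is a null set. Its complement $\mathcal{O}$ is open and projects onto $B$ with connected fibres, so $\mathcal{O}$ is connected.

\emph{Step 4: assertions (b) and (c).} Since the base is fully actuated, feedback can replace $V_0$ by $\sum_jU_j$. The new drift is Hamiltonian, with an energy that is proper and bounded below. By Poincar\'e's theorem, its Poisson stable points are dense. So (F3) shows that the system is controllable on $\mathcal{O}$.

To fix the duration, add the clock equation $\dot t=1$. On $\mathcal{O}$, the fields $F_\alpha$ and $[F_\alpha,F_0]$ for $\alpha\ge1$, together with $[\ff_b,\ff_b]$, span the tangent space by Proposition \ref{indep}. None of them has a clock component. Hence the extended system satisfies the rank condition. The same is then true with $u$ as input.

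By (F2), there are a nonempty open set $O\subset\mathcal{O}$ and an open interval $I\subset(0,\infty)$ such that $\sigma^0$ can be steered to any point of $O$ in any time belonging to $I$. This is done by a fixed sequence of constant inputs, whose durations depend continuously on the point and the time.

Fix $\sigma^1\in O$. Choose inputs that steer it to $\sigma^0$ in a time $t_1$, and to $\sigma^f$ in a time $t_2$. We obtain loops at $\sigma^0$ of every duration in $I+t_1$. Finite sums of these durations cover a half-line. Following suitable loops by a passage through $\sigma^1$ to $\sigma^f$ proves (b).

Finally, by (a) and (b), the interconnection is controllable exactly when $\Sigma$ is empty. This is a condition on pairs, which proves (c).\epf

\subsection*{Proofs of the corollaries}

In Step 4, let the last passage through $\sigma^1$ vary in $O$. The final input acts as a local diffeomorphism. So for every $T\ge T_0$ we obtain the following property.

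\textbf{(N)} There are a closed coordinate ball $D$ centred at $\sigma^f$ and uniformly bounded inputs $u^y$, for $y\in D$, such that $u^y$ steers $\sigma^0$ to $y$ in time $T$. The map $y\mapsto u^y$ is continuous into $L^1$.

By Brouwer's theorem, any continuous map on $D$ that is sufficiently close to the identity covers the concentric ball of half the radius.

\emph{Corollary \ref{fric}.} Let $S$ be the set of configurations $q$ whose rest states $(q,0)$ are synchronized in the system without potentials. This set is closed.

The rest states over $b=(a,0)$ form the product of the zero sections of the $M_j$. A Lagrangian submanifold projects with nonzero differential to every symplectic factor of positive dimension. In each equation $y_\nu=\psi(y_\mu)$ of Proposition \ref{local}, the two sides depend on different subsystems. So each such equation confines the rest states to a hypersurface, and $S$ is a null set.

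Let $q^0,q^f\notin S$. Apply (N) to the system without potentials, from $(q^0,0)$ to $(q^f,0)$ in time $T_0$. In the actual system, substitute $t=\varepsilon t'$ and $u=\varepsilon^{-2}u'$. On compact sets, the resulting equations differ from those without potentials by $O(\varepsilon)$. The boundary states become $(q^0,\varepsilon\dot q^0)$ and $(q^f,\varepsilon\dot q^f)$.

For small $\varepsilon$, the endpoint produced by $u'=u^y$ is continuous in $y$ and uniformly close to $y$. So it equals the required terminal state for some $y$. The transfer is thus possible in every sufficiently short time. The same holds for loops at the initial state, and concatenating such loops gives any $T>0$.\epf

\emph{Corollary \ref{disc}.} Let $T\ge T_0$, and mollify the inputs in (N) with one sufficiently narrow kernel. The new inputs $\tilde u^y$ are uniformly bounded, uniformly Lipschitz in time, and continuous in $y$ in the supremum norm. Since $\{u^y\}$ is compact in $L^1$, their endpoints can be made uniformly as close to $y$ as we wish. Their trajectories lie in one compact set.

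Put $f_k=\exp(h\eta_k)$. Equation (\ref{dha}) extends smoothly to $h=0$, where it is the Legendre transform $\mu_k=D_\eta\mathcal{L}(g_k,\eta_k)$. For small $h$, the implicit function theorem solves it for $\eta_k$, smoothly in the data on any compact set, and with $f_k\in\mathcal{U}$. Equation (\ref{dhc}) becomes
$$\mu_{k+1}=\mu_k+h\Big(\mathrm{ad}^*_{\eta_k}\mu_k+\partial_g\mathcal{L}+\frac{u_k+u_{k+1}}2\Big)+O(h^2).$$
Together with $g_{k+1}=g_k\exp(h\eta_k)$, this is a smooth consistent one-step method for the forced Euler--Lagrange equations.

Take $u_k=\tilde u^y(kh)$. The discrete endpoint is continuous in $y$, and by the discrete Gronwall inequality it converges uniformly to the continuous endpoint as $N\to\infty$. For large $N$ it therefore equals $\sigma^f$ for some $y$. So (\ref{ocp}) is feasible.

Fix such an $N$. The feasible set is closed. On a sublevel set of the cost, the inputs $u_0,\dots,u_{N-1}$ are bounded, while $f_k\in\mathcal{U}$ and $g_k\in g_0\,\mathcal{U}^k$. Equation (\ref{dha}) then bounds $\mu_0,\dots,\mu_{N-1}$. Since $\mu_N$ is prescribed, (\ref{dhc}) bounds $u_N$. The sublevel sets are compact, and so the minimum is attained.\epf

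\end{document}
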